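# Mobility restrictions, voluntary distancing and the welfare of patient agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ESIRD model of Fabbri, Federico, Fiaschi and Gozzi, a lockdown raises the utility cost of moving and nothing is rebated. We ask whether the agents of the model would ever want one.

We work in continuous time, with constant aggregate activity, a high cost of infection, and discounting that is slow relative to the epidemic. The answer depends on one static number $\mathcal E$: how many times more cheaply than voluntary distancing the available restrictions can reduce transmission. Suppose that, at given infection risk, restrictions lower both transmission and the utility of susceptibles. If $\mathcal E<e=2.718\ldots$, every programme of restrictions, announced at any date, strictly harms the susceptibles and benefits nobody. If $\mathcal E>e$, a short restriction at herd immunity benefits the susceptibles.

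When the two activities are alike and the infected move like the healthy, $\mathcal E\le2$. The Italian mobility parameters give $\mathcal E<2.1$ for uniform restrictions and $\mathcal E>3$ for restrictions on consumption mobility alone.

*Keywords*: mean field game, ESIRD, lockdown, money burning, herd immunity.

*JEL Classification*: C73, D62, H0, I1.

## 1. Introduction

We study the welfare effects of mobility restrictions in the ESIRD model of Fabbri, Federico, Fiaschi and Gozzi (2021), henceforth FFFG. In that model forward-looking agents choose how much to move for production and for consumption, and the government acts by raising the utility cost of moving.

FFFG compare policies by deaths, output, peak prevalence, remaining susceptibles and duration. They do not compare them by the utility that their agents maximize. This comparison is not routine. A rebated tax or a cap on mobility has a second-order private cost, so a small externality justifies some intervention. The instrument of FFFG destroys utility at first order. So does the risk of infection, which is what holds mobility down under laissez-faire. The choice is between two wasteful ways of rationing mobility.

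Let $\mathcal E$ compare the transmission that the two remove per unit of lost utility. One might expect restrictions to pay as soon as $\mathcal E>1$. We show that, for patient agents and a costly disease, the threshold is Euler's number $e$ (Theorems 5.1 and 5.2). The result is for the continuous-time model with constant aggregate activity. Its negative half requires a static condition on the restrictions (Assumption 3.4). Below the threshold, laissez-faire is exactly optimal against all timings and intensities, whichever equilibrium is played.

The reason is the following. For most of the epidemic, voluntary distancing keeps the reproduction number near one. A restriction then replaces voluntary distancing and prolongs the epidemic. It can help only by reducing the final overshoot of herd immunity. Let $\sigma$ measure, in suitable units, the cumulative prevalence still to come. A small cut in prevalence then saves the fraction $\sigma e^{-\sigma}$ of what the same cut would cost if made voluntarily. This fraction never exceeds $1/e$.

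The paper makes three contributions to the literature.

The first concerns the efficiency of equilibrium epidemics. The plateau with reproduction number near one appears in Toxvaerd (2020), Gans (2020) and Farboodi et al. (2021). Rachel (2020) shows that equilibrium distancing can be excessive and that a planner mainly wants to prevent the overshoot, an idea on which we build. See also Garibaldi et al. (2020) and Phelan and Toda (2021). Closest to our question, Gonzalez-Eiras and Niepelt (2020) find small gains in a calibrated one-state model when the government cannot stimulate activity. Schnyder et al. (2023) compute policies with costly incentives, and Bognanni et al. (2026) evaluate lockdowns in an estimated model. To our knowledge, neither the exact optimality of laissez-faire among costly restrictions nor a sharp threshold for it has been proved before.

The second is on method. Like Schnyder et al. (2024), we use cumulative prevalence as the clock. They solve a quadratic laissez-faire game and show that its overshoot is inversely proportional to the cost of infection. In this clock we construct an invariant region that compares laissez-faire with every restricted equilibrium at once.

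The third is on the choice of instrument. A uniform restriction acts on both parties to a meeting, so it tends to be about twice as effective as voluntary distancing, and $2<e$. With the Italian mobility parameters, the threshold separates the uniform restrictions simulated by FFFG from the consumption-only restrictions that they suggest for future work.

Section 2 presents the model and Section 3 the agent's problem. Section 4 discusses the limits of the analysis. Section 5 states the main results, Section 6 applies them, and Section 7 concludes.

## 2. The epidemiologic-economic model with costly restrictions

### 2.1. Utility and mobility

There is a unit mass of agents, each susceptible ($S$), infected ($I$), recovered ($R$) or deceased. A living agent chooses mobilities $\vartheta_j\in[0,1]$, $j\in\{p,c\}$, for production and consumption. The flow utility of a healthy ($S$ or $R$) agent is

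$$\ln\big[Z(A_0+A_1\vartheta_p)(P_0+P_1\vartheta_c)\big]-\gamma_p\vartheta_p-\gamma_c\vartheta_c-M,$$

where $Z$ is aggregate activity. An infected agent has the same utility with $A_0^I\le A_0$, $A_1^I\le A_1$ and $\gamma_j^I\ge\gamma_j$. All coefficients other than $M$ are positive, and the deceased get zero.

Put $\alpha_p=A_0/A_1$, $\alpha_p^I=A_0^I/A_1^I$ and $\alpha_c=\alpha_c^I=P_0/P_1$. As in the calibration of FFFG, we assume

$$\vartheta_j^0:=\frac1{\gamma_j}-\alpha_j\in(0,1],\qquad \vartheta_j^{I,0}:=\frac1{\gamma_j^I}-\alpha_j^I\in(0,1].$$

Let $s$ and $i$ be the shares of susceptible and infected agents. A susceptible is infected at rate $i\sum_j\beta_j\vartheta_j^I\vartheta_j$, where $\beta_j>0$ and $\vartheta^I_j$ is the mobility of the infected. The infected recover at rate $\pi_R$ and die at rate $\pi_D$, and $\pi:=\pi_R+\pi_D$. The discount rate is $\rho>0$. In discrete time these rates are probabilities per period, and the discount factor is $1-\rho$.

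### 2.2. Restrictions

The government has a menu $\Lambda\subset[0,\infty)^2$ containing $0$ and at least one other point. The measure $\lambda\in\Lambda$ multiplies the cost of mobility $j$ by $1+\lambda_j$ for susceptible and infected agents. The recovered may bear the same surcharge or be partly or fully exempt. We write $\langle\lambda\rangle=\min\{1,\lambda_p+\lambda_c\}$.

A *programme* is a measurable path $\lambda(t)\in\Lambda$. Agents take aggregates as given. Hence an equilibrium under a state-dependent rule, such as the entry and exit thresholds of FFFG, is also an equilibrium under the programme that the rule generates.

## 3. The susceptible agent's optimization problem

### 3.1. Mobility as a measure of welfare

Let $\vartheta_j(q)$ maximize $\ln(1+\vartheta/\alpha_j)-q\vartheta$ over $[0,1]$. For $q\ge\gamma_j$ we have $\vartheta_j(q)=(1/q-\alpha_j)^+$. The maximum then equals $\Phi_j(\vartheta_j(q))$, where

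$$\Phi_j(\vartheta)=\ln(1+\vartheta/\alpha_j)-\frac{\vartheta}{\alpha_j+\vartheta}$$

is increasing. Write $V^S,V^I,V^R$ for the lifetime utilities. Our first observation holds in the original model.

**Proposition 3.1.** *In discrete time, with endogenous $Z$ and under any programme, every equilibrium with $V^S\ge V^I$ at all dates satisfies*

$$V^S(0)=\sum_{t\ge0}(1-\rho)^t\Big[\ln\big(Z(t)A_0P_0\big)-M+\sum_j\Phi_j\big(\vartheta_j^S(t)\big)\Big].$$

*Proof.* In the Bellman equation of a susceptible, mobility $j$ has the full price

$$(1+\lambda_j)\gamma_j+(1-\rho)\beta_j\vartheta_j^I\,i\,(V^S-V^I)(t+1)\ge\gamma_j .$$

So $V^S(t)-(1-\rho)V^S(t+1)$ equals the bracket. Sum over $t$, using that $V^S$ is bounded. ∎

Among such equilibria, a policy that lowers $Z$ and the mobility of susceptibles at every date therefore lowers their utility, however many lives it saves. The view of infection risk as a tax goes back to Philipson (1995). A related dissipation of welfare occurs in McAdams et al. (2023).

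### 3.2. Equilibrium in continuous time

From now on time is continuous and $Z$ is constant, with $\ln(ZA_0P_0)\ge M$. The last condition says that a healthy life is worth living even at zero mobility.

The choice of the infected is static and gives

$$a_j(\lambda):=\beta_j\vartheta_j^I=\beta_j\Big(\frac1{(1+\lambda_j)\gamma_j^I}-\alpha_j^I\Big)^+ .$$

Call $x=i\,(V^S-V^I)$ the *infection risk*. A susceptible faces the full prices $q_j(x,\lambda)=(1+\lambda_j)\gamma_j+xa_j(\lambda)$. Her flow loss, including expected infection, and the transmission rate are

$$H(x,\lambda)=\sum_j\int_{\gamma_j}^{q_j(x,\lambda)}\vartheta_j(q)\,dq,\qquad b(x,\lambda)=\partial_xH=\sum_ja_j(\lambda)\,\vartheta_j\big(q_j(x,\lambda)\big).$$

Set

$$h=H(\cdot,0),\qquad b=b(\cdot,0),\qquad \beta=b(0),\qquad B=-b'(0)=\sum_j\frac{a_j(0)^2}{\gamma_j^2},$$

where $b'$ always denotes the right derivative. The function $H$ is bounded above, and is concave and nondecreasing in $x$. On $[0,\infty)$, each $b(\cdot,\lambda)$ is convex and $B$-Lipschitz. We assume $\beta>\pi$, and write $s_H=\pi/\beta$ for the herd immunity level.

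Let $u^R(t),u^I(t)$ be the maximal flow utilities of recovered and infected agents. Let $u_0,u_0^I$ be their values without restrictions.

**Definition 3.2.** *An equilibrium under a programme, from a given initial state, is a solution with bounded $V^S,V^I,V^R$ of*

$$\dot s=-si\,b(x,\lambda),\qquad \frac{di}{dt}=i\big(s\,b(x,\lambda)-\pi\big),\qquad x=i(V^S-V^I),$$

$$\rho V^S=\dot V^S+u_0-H(x,\lambda),\qquad (\rho+\pi)V^I=\dot V^I+u^I+\pi_RV^R,\qquad \rho V^R=\dot V^R+u^R .$$

Equilibria exist (Lemma A.1). Without restrictions and without further risk, an infection costs

$$W=\frac{u_0-u_0^I+\pi_Du_0/\rho}{\rho+\pi}.$$

The epidemic starts from $(s,i)=(1-i_0,i_0)$. We take $i_0>0$ so small that $(1-i_0)\,b(i_0W)\ge\pi$, which ensures that under laissez-faire prevalence does not fall at the start.

### 3.3. The effectiveness of restrictions

A small infection risk $x$ costs a susceptible about $\beta x$ and lowers transmission by about $Bx$. Voluntary distancing thus costs $\beta/B$ per unit of transmission removed.

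**Definition 3.3.** *The effectiveness of the menu is*

$$\mathcal E=\frac\beta B\,\sup_{\lambda\in\Lambda\setminus\{0\}}\frac{\beta-b(0,\lambda)}{H(0,\lambda)} .$$

Our negative result needs restrictions to be a burden at all relevant levels of risk.

**Assumption 3.4.** *There are $\hat x$ with $0<b(\hat x)<\pi$ and $c>0$ such that, for all $x\in[0,\hat x]$ and $\lambda\in\Lambda$,*

$$b(x,\lambda)\le b(x),\qquad H(x,\lambda)\ge h(x)+c\langle\lambda\rangle .$$

## 4. The limits of the analysis

We fix the mobility and transmission parameters, $\pi$ and $\Lambda$, and call them the *data*. We let $\rho$, $M$, $\pi_D$ and $i_0$ vary. Define

$$\omega=\frac{\beta^2}{BW},\qquad r=\frac\rho\omega,\qquad \ell=\frac{\beta^2}{\pi B}.$$

For large $W$, the laissez-faire epidemic fades at a rate close to $\omega$, so $r$ measures impatience on the time scale of the epidemic. The main regime is $W$ large and $r$ small, that is, $\rho\ll\pi_Du_0\ll1$. It contains all sufficiently small discount rates whenever $\pi_Du_0$ is small and positive. We do not compute how large $W$ or how small $r$ must be.

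Holding $Z$ constant removes the production externality of FFFG. As in their model, there is no vaccine and no hospital congestion. Quarantine of the infected alone is not on the menu. Each of these features could change the verdict on an actual lockdown.

## 5. Restrictions and welfare: the threshold

Fix any laissez-faire equilibrium and mark its variables with bars. At a date $T\ge0$ the government unexpectedly announces a programme for $t\ge T$. Agents then play any equilibrium from the current state. The *gain* is

$$G=V^S(T)-\bar V^S(T).$$

The case $T=0$ is the ex ante comparison. Infected and recovered agents never gain, since their costs only rise.

**Theorem 5.1.** *Let Assumption 3.4 hold. There are $W_0,r_0,c>0$, depending only on the data, such that the following holds when $W\ge W_0$ and $r\le r_0$, for every date, programme and equilibrium.*

*(i) $G\le\frac65\ell$, although the laissez-faire loss $u_0/\rho-\bar V^S(t)$ reaches at least $cW$.*

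*(ii) If $\mathcal E<e$ and $\lambda(\cdot)$ is not zero almost everywhere, then $G<0$.*

*Proof.* See Appendix A. ∎

The constant $e$ cannot be raised, and the bound on $r$ cannot be dropped. To state this, put $J_0(\sigma)=\sigma e^{-\sigma}$ and, for $r>0$,

$$J_r(\sigma)=\frac r{1+r}\,\sigma^{1-r}e^{-\sigma}\int_0^\sigma w^{r-1}e^w\,dw .$$

**Theorem 5.2.** *Let $W\to\infty$ and $r\to r_*\in[0,\infty)$, and suppose that $\mathcal E\sup_{\sigma>0}J_{r_*}(\sigma)>1$. Then one fixed measure, applied for a fixed duration from a suitable date, gives a gain that converges to a positive number, whichever equilibria are played.*

*The hypothesis holds if $r_*=0$ and $\mathcal E>e$, in which case the date can be chosen with $\bar s(T)=s_H+o(1/W)$. It also holds if $r_*>0$ and $\mathcal E>1+1/r_*$.*

*Proof.* See Appendix A. ∎

If the recovered are exempt, this programme also raises total utility. The only losers are then the infected, who have mass $O(W^{-2})$ at that date and lose a bounded amount.

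The negative result carries over approximately to discrete time.

**Corollary 5.3.** *Fix parameters as in Theorem 5.1(ii). Consider the discrete-time model with constant $Z$ and $n$ periods per unit of time, so that all rates and utility flows are divided by $n$. The supremum of the date-$0$ gain over programmes and equilibria tends to $0$ as $n\to\infty$.*

*Proof.* See Appendix A. ∎

## 6. Uniform versus targeted restrictions

### 6.1. A symmetric economy

**Proposition 6.1.** *Suppose that $\beta_p=\beta_c$, and that $\alpha$ and $\gamma$ are the same for both activities and all health states. Then $\mathcal E\le2$ for every menu. Assumption 3.4 holds if $\beta/\pi<1+1/(\gamma\vartheta^0)$.*

*Proof.* Here $\beta/B=\gamma^2/\beta_p$. Let $\vartheta_j$ be the mobilities under $\lambda$ at $x=0$, and put $\Sigma=\sum_j\big((\vartheta^0)^2-\vartheta_j^2\big)$. Then $\beta-b(0,\lambda)=\beta_p\Sigma$. Along the demand curve $|dq/d\vartheta|=(\alpha+\vartheta)^{-2}\ge\gamma^2$, so $H(0,\lambda)\ge\gamma^2\Sigma/2$. This gives $\mathcal E\le 2$.

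Next, $b(\gamma^2/\beta_p)=\beta\gamma\vartheta^0/(1+\gamma\vartheta^0)\in(0,\pi)$, so we can take $\hat x<\gamma^2/\beta_p$. For $x\le\hat x$, the measure $\lambda$ lowers $a_j$ and raises $q_j$ by at least $(\gamma-\hat x\beta_p/\gamma)\lambda_j$. Both unrestricted mobilities are bounded away from zero on $[0,\hat x]$, and the assumption follows. ∎

### 6.2. The Italian parameters

**Proposition 6.2.** *Take the data from Table 1 of FFFG. The uniform menu $\{\lambda_p=\lambda_c\}$ satisfies Assumption 3.4 and has $2.08<\mathcal E<2.1$. The consumption-only menu $\{\lambda_p=0\}$ has $\mathcal E>3.07$.*

*Proof.* See Appendix B. ∎

With these data, $W$ large and $r$ small, nobody gains from any uniform restriction, while susceptibles gain from a well-timed restriction on consumption mobility. The remaining calibrated values, with $Z=1$, give $W\approx11.9$, $\beta/(BW)\approx0.05$ and $r\approx0.03$. These numbers suggest that the regime is relevant, but we have not proved that they satisfy $W\ge W_0$ and $r\le r_0$.

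## 7. Concluding remarks

When restrictions work by making mobility unpleasant, it is not enough that they reduce transmission more cheaply than voluntary distancing. In the regime studied here they must do so $e$ times more cheaply. Even then, under Assumption 3.4, the gain stays bounded while the loss from the epidemic grows without bound.

Three questions remain open. The first is the exact threshold for impatient agents, for which Theorem 5.2 gives the upper bound $1/\sup J_r$. The second is the effect of an endogenous $Z$. The third is the threshold at date $0$ alone, since the improving programme above is evaluated when it starts.

## Appendix A. Proofs

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the data and on an upper bound for $r$. From Lemma A.2 on, $W$ is large. Differential relations hold almost everywhere. Put

$$L=u_0/\rho-V^S,\qquad \eta=W-L,\qquad \xi=V^S-V^I .$$

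### A.1. Preliminaries

**Lemma A.1.** *Every programme has an equilibrium. In every equilibrium,*

$$L\ge0,\qquad \eta\le\xi\le W+C,\qquad \dot\eta=H(i\xi,\lambda)-\rho L. \tag{1}$$

*If no restrictions remain, then $\xi=\eta$.*

*Proof.* For existence we follow the fixed point argument of FFFG. The programme determines $V^I$ and $V^R$. A candidate $V^S$ determines $(s,i)$, and $i$ determines the value function of a susceptible.

This value is nonnegative, because she can stay at home. It is at most $V^R\le u_0/\rho$, because $u^R$ is the highest flow available in any state. By its Bellman equation it is Lipschitz, uniformly over candidates. We thus have a self-map of a convex set that is compact for locally uniform convergence. Discounting makes the map continuous, so Tikhonov's theorem applies. Conversely, a bounded solution of the Bellman equation is the value function, by the usual verification argument.

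In particular $L\ge0$. Next, $V^I\le u_0/\rho-W$, with equality if no restrictions remain, so $\xi\ge\eta$. The difference $Y=V^R-V^I$ solves

$$(\rho+\pi)Y=\dot Y+u^R-u^I+\pi_DV^R .$$

The infected can also stay at home, so $u^I\ge u_0^I-C$. Hence $\xi\le Y\le W+C$. The equation for $\eta$ restates the one for $V^S$. ∎

We now use the clock $m=\int_0^ti\,dt'$, and primes on paths denote $d/dm$. Along every equilibrium $s+i=1-\pi m$. So $m$ increases to a limit $m_\infty\le1/\pi$, and $i\to0$, since $i$ is integrable with bounded derivative. Let $\bar m$ be the laissez-faire limit, and set

$$y=i\eta,\qquad \tau=\bar m-m,\qquad k=s_HBW,\qquad \sigma=k\tau,\qquad \iota=\omega/k,\qquad K=-\bar s\,b'(\bar y)\,\bar\eta .$$

Note that $k\omega=s_H\beta^2$ and $\beta W\tau=\ell\sigma$. Where Assumption 3.4 is not imposed, $\hat x$ is any number with $0<b(\hat x)<\pi$. On $[0,\hat x]$ we have $c\le-b'\le B$.

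**Lemma A.2.** *Under laissez-faire:*

*(a) $\bar\eta\ge We^{-\beta\tau}\ge cW$, $\bar L\le\ell\sigma$, $\bar y\le\hat x$, $\bar s\ge c$, $\bar m\ge c$ and $\bar i'\ge-C/W$.*

*(b) For $\tau\le\bar m/2$, each of the ratios $-\bar i'/\omega$, $\bar i/(\omega\tau)$, $\bar s/s_H$ and $K/k$ equals $1+O(\tau+1/W)$.*

*(c) $\sup\bar L\ge cW$.*

*Proof.* Since $h(x)\le\beta x$, (1) gives $\dot{\bar\eta}\le(\rho+\beta\bar i)\bar\eta-\rho W$. As $\bar\eta$ is bounded,

$$\bar\eta(t)\ge\rho W\int_t^\infty\exp\Big(-\int_t^{t'}(\rho+\beta\bar i)\Big)dt'\ge We^{-\beta\tau}.$$

This yields the bounds on $\bar\eta$ and $\bar L$. The bound on $\bar s$ follows from $\bar s'\ge-\beta\bar s$.

Initially $\bar y\le i_0W<\hat x$. Whenever $\bar y\ge\hat x$,

$$\frac{d}{dt}\ln\bar y\le b(\hat x)-\pi+C/W<0, \tag{2}$$

so $\bar y\le\hat x$ throughout. Since $\bar i\to0$, the final share $1-\pi\bar m$ of susceptibles is at most $s_H$. Thus $\bar m\ge c$.

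Differentiate $\bar i'=\bar s\,b(\bar y)-\pi$, using $\bar s'=-\bar s\,b(\bar y)$ and $\bar y'=\bar\eta\,\bar i'+h(\bar y)-\rho\bar L$. This gives

$$\bar i''=-K\bar i'-F,\qquad F=\bar s\,b(\bar y)^2-\bar s\,b'(\bar y)\big(h(\bar y)-\rho\bar L\big).$$

Here $cW\le K\le CW$, $|F|\le C$ and $0\le\bar i'(0)\le\beta$. Hence $-C/W\le\bar i'\le\beta e^{-cWm}+C/W$, which completes (a).

For $\tau\le\bar m/2$ it follows that $\bar i\le C\tau/W$ and $\bar y\le C\tau$. Then

$$\bar s\beta-\pi=\bar i'+\bar s\big(\beta-b(\bar y)\big) \tag{3}$$

is $O(\tau+1/W)$. Consequently $\bar s/s_H$, $K/k$ and $F/(k\omega)$ are $1+O(\tau+1/W)$. For $\tau>\bar m/2$ the same holds because these ratios are bounded. Therefore

$$(\bar i'+\omega)'=-K(\bar i'+\omega)+O(\tau+1/W).$$

Variation of constants gives $|\bar i'+\omega|\le Ce^{-cWm}+C(\tau+1/W)/W$. Integrating from $\bar i(\bar m)=0$ proves (b).

For (c), take a small constant $\tau_0$. By (b), the stage $\tau_0/2\le\tau\le\tau_0$ lasts at most $C/\omega$, so the discount factor across it is at least $e^{-Cr}$. During this stage $h(\bar y)\,dt\ge b(\hat x)\bar\eta\,dm\ge cW\,dm$. ∎

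**Lemma A.3.** *Let Assumption 3.4 hold. For $0\le y\le\hat x$, $x\ge y$ and $\lambda\in\Lambda$, put*

$$g=H(x,\lambda)-h(y),\qquad v=b(y)-b(x,\lambda).$$

*Then $g\ge c\langle\lambda\rangle$ and $0\le v\le Cg$. For each $E_1>\max\{\mathcal E,1\}$ there is $x_1>0$ such that $v\le(BE_1/\beta)\,g$ whenever $x\le x_1$.*

*Proof.* Let $v_1(y)=b(y)-b(y,\lambda)$ and $v_2=b(y,\lambda)-b(x,\lambda)\ge0$. We have $0\le v_1(y)\le C\langle\lambda\rangle$, since $b(y,\lambda)$ is bounded and Lipschitz in $\lambda$. As $|\partial_xb|\le B$,

$$g\ge c\langle\lambda\rangle+\int_y^xb(w,\lambda)\,dw\ge c\langle\lambda\rangle+\frac{b(y,\lambda)^2-b(x,\lambda)^2}{2B}\ge c\langle\lambda\rangle+\frac{b(y,\lambda)\,v_2}{2B}.$$

Thus $v_1(y)\le Cg$, and $b(\hat x)v_2\le b(y)v_2\le b(y,\lambda)v_2+\beta v_1(y)\le Cg$. This proves the first claims.

For small $x$ we have $|dv_1/dx|\le C\langle\lambda\rangle$. Indeed, $\partial_xb=-\sum_ja_j^2/q_j^2$ is smooth when $\lambda$ is also small, and it is always bounded. Hence, with $g_1=H(x,\lambda)-h(x)\ge c\langle\lambda\rangle$,

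$$v_1(x)\le\frac{B\mathcal E}\beta H(0,\lambda)+Cx\langle\lambda\rangle,\qquad H(0,\lambda)=g_1+\int_0^xv_1\le g_1+Cx\langle\lambda\rangle .$$

So $v_1(x)\le(B\mathcal E/\beta+Cx)\,g_1$. Also $b(y)-b(x)\le B(x-y)\le B\big(h(x)-h(y)\big)/b(x)$. Add these two inequalities and take $x$ small. ∎

### A.2. Proof of Theorem 5.1

Suppose $G\ge0$. On the restricted path, replace $L$ by $L+Ge^{\rho(t-T)}$, and redefine $\eta=W-L$ and $y=i\eta$ accordingly. All of (1) remains true. Moreover, now $L\ge G$ and $\eta(T)=\bar\eta(T)$.

With $g,v$ as in Lemma A.3 at $x=i\xi$, the restricted path satisfies

$$i'=s\big(b(y)-v\big)-\pi,\qquad \eta'=\frac{h(y)+g-\rho L}{i}.$$

We compare the two paths at equal values of $m<\min\{m_\infty,\bar m\}$. Put

$$d=\bar i-i=s-\bar s,\qquad \Delta=\eta-\bar\eta=\bar L-L .$$

Both vanish at the announcement, and $\Delta\le\bar L$ always.

**Step 1: differential inequalities.** Suppose $d,\Delta\ge0$. Concavity of $h$ gives $h(i\bar\eta)/i\ge h(\bar y)/\bar i$ and $h(y)-h(i\bar\eta)\ge b(y)\,i\Delta$. Since $b$ is $B$-Lipschitz and convex,

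$$b(y)\ge b(i\bar\eta)-Bi\Delta\ge b(\bar y)-b'(\bar y)\,\bar\eta\,d-Bi\Delta .$$

Using also $s\ge\bar s$, we obtain

$$\Delta'\ge\frac gi+b(y)\Delta-\frac\rho i\Big(\frac{\bar Ld}{\bar i}-\Delta\Big),\qquad d'\le sv+sBi\Delta-Kd .$$

For functions $N(m)\ge\bar i$ and $\nu(m)>0$ chosen below, set

$$z=-\ln(1-d/N),\qquad Q=\Delta-\nu z .$$

We have $z'=(d'-dN'/N)/(N-d)$ and $N-d\ge i$. So on the quadrant $d,Q\ge0$,

$$Q'\ge\frac{g-\nu sv}{i}+\big(b(y)-\nu sB\big)\Delta+\mathcal R, \tag{4}$$

where

$$\mathcal R=\nu\Big(K+\frac{N'}N\Big)\frac d{N-d}-\nu'z-\frac\rho i\Big(\frac{\bar Ld}{\bar i}-\Delta\Big).$$

**Step 2: the choice of $\nu$.** We require that, whenever $0\le y\le\hat x$ and $i\le2\bar i$,

$$\nu sv\le(1-c)\,g,\qquad \nu sB<b(y). \tag{5}$$

By Lemma A.3, every small constant $\nu_0$ satisfies (5). For part (i) we take $\nu=\nu_0$.

For part (ii), fix $\max\{\mathcal E,1\}<E_1<E_2<e$ and put $\nu_1=\ell/E_2$. We may assume $\nu_0\le\nu_1$. For a small constant $\tau_1$ and $\tau\le2\tau_1$, Lemma A.2(b) gives $y\le x\le C\tau_1$ and $s/s_H=1+O(\tau_1+1/W)$. In that range,

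$$\nu_1sv\le\frac s{s_H}\frac{E_1}{E_2}\,g,\qquad \nu_1sB=\frac s{s_H}\frac\beta{E_2},$$

so $\nu_1$ satisfies (5) there. Let $\nu=\nu_0$ for $\tau\ge2\tau_1$ and $\nu=\nu_1$ for $\tau\le\tau_1$, with linear interpolation between. Then (5) holds, and $0\le\nu'\bar i\le C\tau/W$.

**Step 3: an invariance principle.** We use the standard comparison argument for quasi-monotone systems. Suppose that the path is in the quadrant at some $m$, with $y\le\hat x$, and that $\mathcal R\ge0$ at all nearby points $(m,d,Q)$ of the quadrant. We claim that the path stays in the quadrant a little longer.

Nearby, $\eta\ge cW$ and $i\le 2\bar i$. If $y\ge\hat x$, then $b(x,\lambda)\le b(\hat x,\lambda)\le b(\hat x)$. Hence (2) applies to $y$ and keeps $y\le\hat x$. So $v\ge0$ and (5) hold. The exact equations have the form

$$d'=sv+f_1(m,d,Q),\qquad Q'=\frac gi-\frac{\nu sv}{N-d}+f_2(m,d,Q),$$

with $f_1,f_2$ locally Lipschitz in $(d,Q)$. In each equation the terms preceding $f_1$ or $f_2$ have a nonnegative sum.

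If $d=0\le Q$, then $f_1=\bar s\big(b(\bar y)-b(y)\big)\ge0$. On the nearby part of the quadrant $f_2\ge0$, by (4) with $g=v=0$. The negative parts therefore satisfy

$$(d^-+Q^-)'\le\text{const}\cdot(d^-+Q^-),$$

and Gronwall's lemma proves the claim. As long as the principle applies, (4) and (5) also give

$$Q'\ge c\,g/i. \tag{6}$$

**Step 4: the stage $\sigma\ge6/5$.** Take $N=\bar i$. Since $z=\ln(\bar i/i)\le d/i$, on the quadrant

$$\mathcal R\ge\big(\nu\Gamma-\nu'\bar i-\rho\bar L\big)\frac d{i\,\bar i},\qquad \Gamma:=\bar i'+K\bar i .$$

We show that $\Gamma\ge c\tau$. With $c_1=-b'(\hat x)/B\in(0,1]$ we have $K\bar i\ge c_1\bar s\big(\beta-b(\bar y)\big)$. By (3),

$$\Gamma\ge(1-c_1)\,\bar i'+c_1(\bar s\beta-\pi)\ge c\tau-C/W .$$

The last inequality uses $\bar i'\ge-C/W$, $\bar s'\le-c$ and $\bar s(\bar m)=s_H+O(1/W)$. This settles $\sigma\ge U$ for a large constant $U$. For $6/5\le\sigma\le U$, Lemma A.2(b) gives $\Gamma=\omega\big(\sigma-1+O(1/W)\big)\ge c\tau$.

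On the other hand, $\nu'\bar i+\rho\bar L\le C(1/W+r)\tau$. So $\mathcal R\ge0$ for $W$ large and $r$ small, and the path stays in the quadrant.

It follows that $\nu_0z\le\Delta\le W$, so $i/\bar i$ stays away from zero. The restricted epidemic therefore cannot end before it reaches $\sigma=6/5$. At that point $G\le L\le\bar L\le\frac65\ell$. If the announcement comes at $\sigma<6/5$, this bound is immediate. Together with Lemma A.2(c), this proves (i).

**Step 5: the stage $\sigma\le6/5$.** Here $\nu=\nu_1$. Consider

$$\chi(\sigma)=\frac{e^{\sigma-1}(1-e^{-E_2\sigma})}{\sigma}=\frac1e\int_0^{E_2}e^{\sigma(1-w)}\,dw .$$

This function is convex, and

$$\chi(0)=E_2/e<1,\qquad \chi(6/5)<\tfrac56\,e^{1/5}\big(1-e^{-6e/5}\big)<0.98 .$$

So we can fix $\varepsilon,c_2>0$ such that

$$\frac{1+\varepsilon}{(1-\varepsilon)^2}\,\chi(\sigma)\le1-2c_2\qquad\text{on }[0,6/5]. \tag{7}$$

Take

$$N=\frac{1+\varepsilon}{1-\varepsilon}\,\iota\,e^{(1-\varepsilon)\sigma-1}.$$

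For large $W$, Lemma A.2(b) and the inequality $e^{w-1}\ge w$ give

$$(1-\varepsilon)\iota\sigma\le\bar i\le(1+\varepsilon)\iota\sigma\le N,\qquad K+N'/N\ge\varepsilon k/2 .$$

Replacing $\bar i$ by this larger $N$ at $\sigma=6/5$ can only increase $Q$.

While the path is in the quadrant, $z\le\Delta/\nu_1\le\bar L/\nu_1\le E_2\sigma$. Thus $d\le N(1-e^{-E_2\sigma})$, and (7) yields

$$i\ge2c_2\,\bar i. \tag{8}$$

To apply Step 3 it is therefore enough to show that $\mathcal R\ge0$ at points of the quadrant with $i\ge c_2\bar i$. At such points

$$\frac{\bar Ld}{\bar i}\le\frac{\ell d}{(1-\varepsilon)\iota},\qquad \Delta\ge\frac{\nu_1d}N\ge\frac{(1-\varepsilon)\,e^{1-\sigma}}{(1+\varepsilon)E_2}\,\frac{\ell d}\iota .$$

By (7) at $0$, there is a constant $\sigma_0>0$ such that $\bar Ld/\bar i\le\Delta$ for $\sigma\le\sigma_0$. In that range $\mathcal R\ge0$. For $\sigma_0\le\sigma\le6/5$ we have $i\ge c\iota$ and $N\le C\iota$, so for small $r$

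$$\mathcal R\ge\frac{ckd}\iota-\frac{C\rho d}{\iota^2}=\frac{\omega d}{\iota^2}\,(c-Cr)\ge0 .$$

The path thus remains in the quadrant, with $2c_2\bar i\le i\le\bar i$. Hence $m_\infty=\bar m$, and the comparison covers all dates $t\ge T$. As $m\to\bar m$ we have $Q\le\bar L\to0$. By (6),

$$\int_T^\infty g\,dt=\int\frac gi\,dm=0 .$$

Since $g\ge c\langle\lambda\rangle$, the programme is zero almost everywhere. This proves (ii). ∎

### A.3. Proof of Theorem 5.2

Choose $\lambda_*\in\Lambda$ and $\sigma_*>0$ such that

$$E_*:=\frac\beta B\,\frac{\beta-b(0,\lambda_*)}{H(0,\lambda_*)}>\frac1{J_{r_*}(\sigma_*)} .$$

Let $T$ be the laissez-faire date at which $\sigma=\sigma_*$. Apply $\lambda_*$ on $[T,T+t_*]$ and nothing afterwards, where $t_*$ does not depend on $W$. Consider any equilibrium. By Lemma A.2(b) and (3),

$$i(T)=\iota\big(\sigma_*+o(1)\big)=O(W^{-2}),\qquad s(T)\beta-\pi=\omega\big(\sigma_*-1+o(1)\big). \tag{9}$$

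After $T+t_*$, the first estimate in the proof of Lemma A.2 gives $\eta\ge We^{-\beta(m_\infty-m)}$. Since $\dot\eta\le C$, we get $0<\xi\le W+C$ during the restriction as well.

During the restriction, therefore, $x=O(1/W)$, while $s$ and $m$ change by $O(W^{-2})$. Put $\zeta=t_*s_H\big(\beta-b(0,\lambda_*)\big)$, so that $t_*H(0,\lambda_*)=\ell\zeta/E_*$. Then

$$i(T+t_*)=\iota\big(\sigma_*e^{-\zeta}+o(1)\big),\qquad L(T)=\frac{\ell\zeta}{E_*}+e^{-\rho t_*}L(T+t_*)+o(1).$$

After the restriction, (2) keeps $y\le\hat x$, so $s'\le-c$. Hence $i'\le s\beta-\pi\le C/W-c\big(m-m(T+t_*)\big)$. As $i\ge0$, this forces $m_\infty-m(T)=O(1/W)$ and $i=O(W^{-2})$. It follows that $\eta=W+O(1)$ and $y=O(1/W)$.

From (9) and $s=1-\pi m-i$ we get $s\beta-\pi=\omega(\sigma-1+o(1))$. So $X=i/\iota$ satisfies, uniformly,

$$-\frac{dX}{d\sigma}=\sigma-1-X+o(1).$$

Thus $X$ is uniformly close to

$$X_\delta(\sigma)=\sigma-\delta e^{\sigma-\sigma_*},\qquad \delta=\sigma_*(1-e^{-\zeta}).$$

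This concave function has exactly one zero $\sigma_\delta$ below $\sigma_*$, and $\sigma_\delta>0$. The final value of $\sigma$ converges to it.

We have $h(y)\,dt=\ell(1+o(1))\,|d\sigma|$ and $\rho\,dt=r\,|d\sigma|/X$. By bounded convergence, $L(T+t_*)\to\ell\,\Psi(\delta)$, where

$$\Psi(\delta)=\int_{\sigma_\delta}^{\sigma_*}\exp\Big(-r_*\int_\sigma^{\sigma_*}\frac{dw}{X_\delta(w)}\Big)d\sigma .$$

In the same way $\bar L(T)\to\ell\,\Psi(0)$, with lower limit $0$ in the integral. Therefore

$$G\to\ell\,\big[\Psi(0)-\Psi(\delta)-\zeta/E_*\big]. \tag{10}$$

If $r_*=0$, then $\Psi(0)-\Psi(\delta)=\sigma_\delta\ge\delta e^{-\sigma_*}=\delta J_0(\sigma_*)/\sigma_*$. If $r_*>0$, the integrand of $\Psi$, extended by zero, decreases in $\delta$. Fatou's lemma then gives

$$\liminf_{\delta\downarrow0}\frac{\Psi(0)-\Psi(\delta)}\delta\ge r_*\int_0^{\sigma_*}\Big(\frac\sigma{\sigma_*}\Big)^{r_*}\int_\sigma^{\sigma_*}\frac{e^{w-\sigma_*}}{w^2}\,dw\,d\sigma=\frac{J_{r_*}(\sigma_*)}{\sigma_*}.$$

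Since $\delta/\zeta\to\sigma_*$ as $t_*\to0$, the limit (10) is positive for small $t_*$.

Finally, $J_0$ has maximum $1/e$ at $\sigma_*=1$, where (9) gives $s(T)=s_H+o(1/W)$. For $r>0$, $J_r(\sigma)\to r/(1+r)$ as $\sigma\to\infty$. ∎

### A.4. Proof of Corollary 5.3

Discrete laissez-faire equilibria exist by the existence theorem of FFFG, so the supremum is nonnegative. Suppose that the gains converge to some $G>0$ along a sequence $n\to\infty$.

The interpolated states and values are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly, and the flows $H(x_n,\lambda_n)$ and $b(x_n,\lambda_n)$ converge weak-$*$. The laissez-faire limit is an equilibrium in the sense of Definition 3.2. The restricted limit satisfies the state equations and (1), with the weak limits in place of $H$ and $b$. Indeed, the bounds in (1) hold in discrete time, up to $o(1)$, by the same comparisons.

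Shift $L$ as in Section A.2. Since $G>0$, we have $y<i\xi$, so $y<x_n$ on compact time intervals for large $n$. Section A.2 uses the flows only through their boundedness, Lemma A.3, and the bound $b(x,\lambda)\le b(\hat x)$ for $y\ge\hat x$. These are linear inequalities in the flows, so they pass to the weak limits.

Steps 1–5 then give $Ge^{\rho t}\le L\le\bar L\le W$ at all dates, which is impossible. ∎

## Appendix B. Computations for the Italian parameters

This appendix proves Proposition 6.2. Table 1 of FFFG gives $\pi=0.07195$ and the following values. The last four columns are derived and rounded.

| $j$ | $\beta_j$ | $\gamma_j$ | $\gamma_j^I$ | $\alpha_j$ | $\vartheta_j^0$ | $\vartheta_j^{I,0}$ | $a_j(0)$ |
|---|---|---|---|---|---|---|---|
| $p$ | 0.14902 | 0.29795 | 0.42564 | 2.356283 | 0.999985 | 0.700015 | 0.104316 |
| $c$ | 0.14606 | 0.21375 | 0.22840 | 3.678438 | 0.999925 | 0.699846 | 0.102220 |

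Thus $\beta\approx0.20653$, $B\approx0.35127$ and $\beta/B\approx0.58793$.

**(A) Effectiveness.** At $x=0$ and $\lambda=0$, the surcharge $\lambda_j$ lowers transmission at the rate $a_j(0)/\gamma_j+\beta_j\vartheta_j^0/\gamma_j^I$. This is about $0.7002$ for production and $1.1177$ for consumption. It raises $H$ at the rate $w_j:=\gamma_j\vartheta_j^0$, which is about $0.29795$ and $0.21373$ respectively. Letting $\lambda\to0$ gives $\mathcal E>3.07$ for the consumption-only menu and $\mathcal E>2.08$ for the uniform one.

For a uniform surcharge $\lambda$, put $w=\lambda/(1+\lambda)$ and $\phi_j=(1-w/w_j)^+$. At $x=0$,

$$\vartheta_j=\vartheta_j^0\phi_j,\qquad a_j(\lambda)=a_j(0)\,(1-w/w_j^I)^+,\qquad w_j^I=\gamma_j^I\vartheta_j^{I,0}.$$

Replacing $w_j^I$ by $\min\{w_j,w_j^I\}$ can only increase $\beta-b(0,\lambda)$. After this replacement, its derivative in $w$ is at most $0.701\phi_p+1.118\phi_c$. The derivative of $H(0,\lambda)$ in $w$ is at least $w_p\phi_p+w_c\phi_c$. Since $\phi_c\le\phi_p$ and $1.118/w_c>0.701/w_p$, the first derivative is at most $1.819/0.5116$ times the second. Hence $\mathcal E<2.1$.

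**(B) Assumption 3.4 for the uniform menu.** Take $\hat x=0.47$, so that $b(\hat x)\approx0.0693\in(0,\pi)$. Let $0\le x\le\hat x$ and $\mu=\min\{\lambda,0.1\}$. We have

$$a_j(0)-a_j(\lambda)=\min\{a_j(0),\,w\beta_j/\gamma_j^I\},\qquad \beta_p/\gamma_p^I\approx0.35011,\qquad \beta_c/\gamma_c^I\approx0.63949 .$$

For production, $q_p(x,0)\le0.347$, so unrestricted mobility is at least $0.525$. The restriction raises $q_p$ by at least $0.133\lambda$. Since $\vartheta_p(0.3603)>0.419$, this raises $H$ by at least $0.055\mu$. Transmission through production falls by at least $0.525\cdot0.35\,\mu/1.1\ge0.167\mu$.

If $q_c$ does not fall, both required inequalities follow. It cannot fall when $x\le0.334$. If it does fall, then

$$q_c(x,\lambda)\ge q_c(0.334,\lambda)\ge q_c(0.334,0)>0.2478,$$

so consumption mobility is below $0.36$. The fall in $q_c$ is at most

$$0.30057\,w-0.21375\,\lambda\le\min\{0.087\lambda,\ 0.0074\}\le0.087\mu .$$

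This lowers $H$ by at most $0.032\mu$. It raises transmission by at most $0.1023\cdot0.087\mu/0.2478^2\le0.146\mu$. In all cases $H(x,\lambda)\ge h(x)+0.02\mu$ and $b(x,\lambda)\le b(x)$. ∎
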